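# A SEARCH-FREE PROOF OF THE POLYNOMIAL BOUND FOR A SINGLY CONSTRAINED QUADRATIC PROGRAM

Claude

*Autonomous unpublished manuscript*

Helgason, Kennington and Lall characterized the minimizer of a strictly convex separable quadratic over a box cut by one sum constraint, and computed it in $O(n\log n)$ exact operations. This note proves both results from two short propositions. Treating each upper bound as a breakpoint of negative weight gives an explicit formula for the multiplier, which replaces bracketing and interpolation.

*Key words:* Quadratic Programming, Continuous Quadratic Knapsack Problem, Projection, Breakpoints.

## 1. Introduction

We study the program

$$\min\quad \tfrac12 x'Dx-a'x, \tag{1}$$

$$\text{s.t.}\quad \sum_{j=1}^n x_j=c, \tag{2}$$

$$0\le x\le b, \tag{3}$$

in which $D$ is diagonal with entries $d_j>0$, and $0\le b_j<\infty$. It occurs as the projection step in subgradient methods for multicommodity flows. For real $\lambda$, let

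$$x_j(\lambda)=\text{the point of }[0,b_j]\text{ nearest to }\frac{a_j-\lambda}{d_j},\qquad g(\lambda)=\sum_j x_j(\lambda). \tag{4}$$

The result of Helgason, Kennington and Lall [7] can be stated as follows.

**Theorem.** *Program* (1)–(3) *is feasible exactly when* $0\le c\le\sum_j b_j$. *In that case* $g(\lambda)=c$ *has a root, and for every root* $\lambda$ *the vector* $x(\lambda)$ *is the unique optimal solution. A root and the solution can be computed with* $O(n\log n)$ *comparisons and exact arithmetic operations.*

The proof in [7] checks the Kuhn–Tucker conditions in seven cases, traps a root between adjacent breakpoints of $g$ by binary search, and interpolates. The first part has a well-known replacement, which is to relax only constraint (2). This is Everett's sufficiency argument [5]; see [13, Section 2.1] for the reduction in projection form. We give it as Proposition 1 and claim no novelty for it. The shortest complete proof we know combines it with the second part of [7].

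Our aims are (i) to replace that second part by a formula for the root, and (ii) to read the complexity bound off the formula. The proof of the formula (Proposition 2) does not order the breakpoints, maintain a bracket, or divide the variables into lower, free and upper sets. There is no search whose invariant and termination must be checked. Ties, flat pieces of $g$ and zero bounds need no separate treatment.

The closest earlier work concerns the simplex, where there are no upper bounds and all weights are positive. There the formula is the sorting rule of Held, Wolfe and Crowder [6]; see also [4, 11]. Wang and Lu [12] carried the elementary proof of [11] over to unit upper bounds, using a search over pairs of indices in $O(n^2)$ time. Linear-time searches were given by Brucker [2] and Kiwiel [8], and searches that visit the breakpoints in order appear in [3, 10]. The survey [9] describes the standard practice of fixing variables by testing $g$ at breakpoints and then solving for the multiplier.

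Our running sums are essentially the quantities that an ordered search updates, and identity (5) below is familiar. What we offer is thus a simpler proof, with no new complexity bound. The saving is large relative to [7], and more modest relative to the best combination of known arguments, which is already short.

## 2. Characterization of solutions

**Proposition 1.** *If* $g(\lambda)=c$, *then* $x(\lambda)$ *is the unique optimal solution of* (1)–(3).

**Proof.** For every $x$ satisfying (2),

$$\tfrac12x'Dx-a'x=\sum_j\frac{d_j}{2}\Bigl(x_j-\frac{a_j-\lambda}{d_j}\Bigr)^2-\sum_j\frac{(a_j-\lambda)^2}{2d_j}-\lambda c .$$

By (4), $x(\lambda)$ is the unique minimizer of the right side over the whole box (3). By hypothesis it also satisfies (2). ∎

Write $s^+=\max\{s,0\}$. For $\beta\ge0$, the point of $[0,\beta]$ nearest to $s$ is $s^+-(s-\beta)^+$. Hence

$$d_jx_j(\lambda)=(a_j-\lambda)^+-(a_j-d_jb_j-\lambda)^+. \tag{5}$$

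Let $(y_k,w_k)$, $k=1,\dots,2n$, list in any order the pairs

$$(a_j,\ 1/d_j)\quad\text{and}\quad(a_j-d_jb_j,\ -1/d_j),\qquad j=1,\dots,n, \tag{6}$$

with repetitions kept. Dividing (5) by $d_j$ and summing gives

$$g(\lambda)=\sum_{k}w_k(y_k-\lambda)^+. \tag{7}$$

Both kinds of bound now enter in the same way. Moreover, the terms of (7) that are present at the largest root can be named without knowing that root.

**Proposition 2.** *Suppose* $0<c\le\sum_jb_j$, *and let* $K=\{k: g(y_k)<c\}$. *Then* $\sum_{k\in K}w_k>0$, *and* $g(\lambda^*)=c$ *for*

$$\lambda^*=\frac{\sum_{k\in K}w_ky_k-c}{\sum_{k\in K}w_k}. \tag{8}$$

**Proof.** By (4), $g$ is continuous and nonincreasing, equal to $\sum_jb_j$ far to the left and to $0$ far to the right. So $g(\lambda)=c$ has a largest root $\lambda$, and $g(t)<c$ exactly when $t>\lambda$. Thus $K=\{k:y_k>\lambda\}$, and (7) gives

$$g(t)=\sum_{k\in K}w_k(y_k-t)$$

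at $t=\lambda$ and at all slightly larger $t$. This affine function equals $c$ at $\lambda$ and is below $c$ just to the right, so $\sum_{k\in K}w_k>0$. Setting $t=\lambda$ and solving gives (8). ∎

Constraints (2) and (3) force $0\le c\le\sum_jb_j$. Within that range a root exists: take $\max_k y_k$ if $c=0$, and (8) otherwise. With Proposition 1, this proves all of the Theorem except the operation count.

**Remark 1.** The bound multipliers of [7] are not needed, but (5) supplies them for every $\lambda$. Put $u_j=(a_j-d_jb_j-\lambda)^+$ and $v_j=(\lambda-a_j)^+$. Since $(a_j-\lambda)^+=a_j-\lambda+v_j$, identity (5) is the stationarity equation $d_jx_j(\lambda)-a_j+u_j-v_j+\lambda=0$. By (4), $u_j>0$ implies $x_j(\lambda)=b_j$, and $v_j>0$ implies $x_j(\lambda)=0$. This recovers Propositions 1–3 of [7].

## 3. Algorithm

Evaluating (8) as written takes $O(n^2)$ operations, which is already a polynomial bound. Sorting serves only to compute all the values $g(y_k)$ together.

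**Evaluation of $\lambda^*$**

*Step 0. Feasibility.* Unless $0\le c\le\sum_jb_j$, report infeasibility and stop.

*Step 1. Sorting.* Form the pairs (6) and number them so that $y_1\ge\dots\ge y_{2n}$, breaking ties arbitrarily.

*Step 2. Summation.* Compute the running sums

$$S_k=\sum_{i\le k}w_i,\qquad T_k=\sum_{i\le k}w_iy_i,\qquad k=1,\dots,2n,$$

and let $m$ be the number of indices $k$ with $T_k-y_kS_k<c$.

*Step 3. Output.* Return $\lambda^*=y_1$ if $c=0$, and $\lambda^*=(T_m-c)/S_m$ otherwise.

By (7), $T_k-y_kS_k=g(y_k)$. These values are nondecreasing in $k$, so $K=\{1,\dots,m\}$, and for $c>0$ Step 3 returns (8). The sort takes $O(n\log n)$ comparisons. Everything else, including the computation of $x(\lambda^*)$ from (4), takes $O(n)$ operations. The Theorem is proved. ∎

Table 1 gives explicit counts, with merge sort in Step 1 and a sign change counted as an addition. The comparisons have the same leading term $2n\log_2n$ as in [7], although the count there omits the sort. The additions and divisions, of order $n\log n$ in [7], are here linear in $n$.

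**Table 1.** Upper bounds on the operations used to compute $\lambda^*$

| Step | Comparisons | Additions | Multiplications and divisions |
|---|---|---|---|
| 0 | $2$ | $n-1$ | $0$ |
| 1 | $2n\lceil\log_2 2n\rceil$ | $2n$ | $2n$ |
| 2 | $2n$ | $8n$ | $4n$ |
| 3 | $1$ | $1$ | $1$ |
| Total | $2n\lceil\log_2 2n\rceil+2n+3$ | $11n$ | $6n+1$ |

**Remark 2.** Formula (8) also yields Brucker's $O(n)$ bound, by his device of halving at medians [2]. We use the fact that a median of $N$ numbers can be found in $O(N)$ time [1]. The case $c=0$ is immediate, so let $0<c\le\sum_jb_j$.

Keep the set $U$ of unclassified indices, initially all of them, and the sums $S=\sum w_k$ and $T=\sum w_ky_k$ over the indices already placed in $K$. Let $p$ be a median of the $y_k$ with $k\in U$. If $g(p)<c$, move every $k\in U$ with $y_k\ge p$ into $K$. Otherwise discard every $k\in U$ with $y_k\le p$. Both decisions are correct because $g$ is nonincreasing.

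Accepted breakpoints lie above all unclassified ones, and discarded breakpoints lie below them. Hence

$$g(p)=T-pS+\sum_{k\in U}w_k(y_k-p)^+ .$$

A round therefore costs $O(|U|)$ and removes at least half of $U$. After $O(n)$ operations in all, $U$ is empty and $\lambda^*=(T-c)/S$.

## References

[1] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan, "Time bounds for selection", *Journal of Computer and System Sciences* 7 (1973) 448–461.

[2] P. Brucker, "An O(n) algorithm for quadratic knapsack problems", *Operations Research Letters* 3 (1984) 163–166.

[3] T.A. Davis, W.W. Hager and J.T. Hungerford, "An efficient hybrid algorithm for the separable convex quadratic knapsack problem", *ACM Transactions on Mathematical Software* 42 (2016), Article 22.

[4] J. Duchi, S. Shalev-Shwartz, Y. Singer and T. Chandra, "Efficient projections onto the $\ell_1$-ball for learning in high dimensions", in: *Proceedings of the 25th International Conference on Machine Learning* (2008) pp. 272–279.

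[5] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources", *Operations Research* 11 (1963) 399–417.

[6] M. Held, P. Wolfe and H. Crowder, "Validation of subgradient optimization", *Mathematical Programming* 6 (1974) 62–88.

[7] R. Helgason, J. Kennington and H. Lall, "A polynomially bounded algorithm for a singly constrained quadratic program", *Mathematical Programming* 18 (1980) 338–343.

[8] K.C. Kiwiel, "Breakpoint searching algorithms for the continuous quadratic knapsack problem", *Mathematical Programming* 112 (2008) 473–491.

[9] M. Patriksson and C. Strömberg, "Algorithms for the continuous nonlinear resource allocation problem—new implementations and numerical studies", arXiv:1501.07035 (2015).

[10] M.H.H. Schoot Uiterkamp, J.L. Hurink and M.E.T. Gerards, "A fast algorithm for quadratic resource allocation problems with nested constraints", arXiv:2009.03880 (2020).

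[11] W. Wang and M.Á. Carreira-Perpiñán, "Projection onto the probability simplex: an efficient algorithm with a simple proof, and an application", arXiv:1309.1541 (2013).

[12] W. Wang and C. Lu, "Projection onto the capped simplex", arXiv:1503.01002 (2015).

[13] H. Wu and L. Ding, "Efficient projection onto the intersection of structured polyhedra and a hyperplane", arXiv:2612.08427 (2026).
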